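\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{HMC: how much can be lost by not using leapfrog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting integrators tuned on Gaussian models outperform leapfrog in many
Hamiltonian Monte Carlo experiments, including strongly non-Gaussian ones. We ask
how they fare on the least favourable target. For long integration legs we find an
exact formula for the leading energy error of any palindromic splitting integrator
relative to that of leapfrog at equal cost. It shows that the three-stage method of
Blanes, Casas and Sanz-Serna beats leapfrog on every product target. Over
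log-concave targets in $\R^d$, however, the worst ratio has exact order $d^{2/3}$.
For short legs we find the sharp asymptotic constant over all targets. The loss is
visible in the acceptance rate: on an explicit log-concave target leapfrog needs
order $d^{1/6}$ gradient evaluations per leg, while its three-stage competitors and
position Verlet need order $d^{1/3}$. Among palindromic splitting integrators of
any order, precisely the compositions of leapfrog steps avoid losing a power of
$d$ on this target.
\end{abstract}
{\small{\bf Keywords:} Hamiltonian Monte Carlo, splitting integrators, energy
error, acceptance rate, log-concave distributions.}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) goes back to \citet{duane}. Its proposals are
numerical solutions of Hamilton's equations, and its rejections are due to their
energy errors. The usual integrator is leapfrog, by which we always mean velocity
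Verlet. \citet{calvo} compared it with a family of three-stage splitting methods on
a Gaussian, a Log-Gaussian Cox model and an alkane molecule. The method BlCaSa of
\citet{blanes}, although designed for Gaussians, did very well on all three. They
observed that the ranking of the integrators hardly varied with the target and
that the gain over leapfrog grew with the difficulty of the problem.

This prompts a question. \emph{Is the replacement safe? Taking the worst case over
all targets, how much can be lost by not using leapfrog?}

Earlier comparisons do not address it. The design of multi-stage methods for HMC,
including their processed and adaptive successors, rests on the harmonic
oscillator \citep{blanes,campos,processed,nagar}. The known optimality properties
of Verlet and Strang splitting concern linear stability \citep{acta,casas}, and
at equal cost the stability limits of BlCaSa and leapfrog differ by less than a
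quarter. Scaling theory for products gives all second-order methods the same
exponent \citep{beskos,dobson}. The closest work is that of \citet{kennedy}, who
tune an integrator to a \emph{given} non-Gaussian target by measuring the Poisson
brackets in its modified Hamiltonian. We use the same brackets, but look for
relations between them that hold for \emph{every} target.

Sections~\ref{sec:hmc} and \ref{sec:family} introduce the algorithms and the ratio
$R$ between the leading energy error of an integrator and that of leapfrog at
equal cost.

Section~\ref{sec:error} bounds $R$. Our first result (Theorem~\ref{th:formula})
says that, for long legs, the target enters $R$ through only two numbers. It
follows that BlCaSa has $R<0.49$ on all products of univariate distributions,
Gaussian or not, which gives some theoretical support to the observations of
\citet{calvo}. On the other hand, for BlCaSa the supremum of $R$ over log-concave
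targets grows exactly like $d^{2/3}$ (Theorem~\ref{th:logconcave}). For short legs
log-concavity is not needed and we obtain the sharp constant
(Theorem~\ref{th:short}).

Section~\ref{sec:acceptance} works directly with the acceptance rate. On the target
that is responsible for the exponent $2/3$ we determine, for every palindromic
splitting integrator, the step-length at which proposals cease to be accepted
(Theorem~\ref{th:acceptance}). The cost of BlCaSa there has the order of the
\emph{square} of the cost of leapfrog. The theorem also singles out the
compositions of leapfrog steps among all splitting methods.

Some caveats are in order. All results are at stationarity, with unit mass matrix,
and none is a bound on mixing times. Section~\ref{sec:error} deals with the leading
coefficient of the error as the step-length tends to $0$ with the target fixed;
Section~\ref{sec:acceptance} does not rely on that limit. For long legs and targets
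that are not log-concave we only locate the worst ratio between the orders
$d^{2/3}$ and $d$.

\section{Hamiltonian Monte Carlo}\label{sec:hmc}

A \emph{target} is a density $\pi\propto e^{-U}$ on $\R^d$ with moments of all
orders, where $U$ is smooth and bounded below and each of its derivatives is
polynomially bounded. This justifies the integrations by parts below. Put
$g=\nabla U$, let $U''$ be the Hessian, and let $H=|p|^2/2+U(\theta)$. For matrices
and tensors, $|\cdot|$ and $:$ are the Frobenius norm and inner product.
Expectations, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the probability
density proportional to $e^{-H}$.

HMC draws $p\sim{\cal N}(0,I_d)$, integrates $\dot\theta=p$, $\dot p=-g$ with $L$
time-steps of length $\epsilon$, and accepts with probability
$a=\min(1,e^{-\Delta H})$, where $\Delta H$ is the resulting change in $H$.

The exact flow $\varphi_t$ induces a unitary group on $L^2$ with skew-adjoint
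generator $D=p\cdot\nabla_\theta-g\cdot\nabla_p$. For $f\in L^2$ let $\nu_f$ be its
spectral measure and $f^\perp$ its component orthogonal to the conserved
quantities. Define
\begin{equation}\label{eq:etau}
e_\tau(f)=\frac1{2\tau}\int_0^\tau\|f\circ\varphi_t-f\|^2\,dt
=\int\Big(1-\frac{\sin\omega\tau}{\omega\tau}\Big)\,\nu_f(d\omega).
\end{equation}
As $\tau\uparrow\infty$ this tends to $e_\infty(f)=\|f^\perp\|^2$, with no
ergodicity assumption. As $\tau\downarrow0$, $6e_\tau(f)/\tau^2\to\|Df\|^2$ for $f$
in the domain of $D$. Note that $\sqrt{e_\tau}$ is a seminorm and
$e_\tau(f)\le2\Var f$.

\section{A family of integrators}\label{sec:family}

An \emph{integrator} alternates kicks $p\leftarrow p-b_i\epsilon g(\theta)$ and
drifts $\theta\leftarrow\theta+c_i\epsilon p$ according to a palindromic sequence
\[
b_0,\ c_1,\ b_1,\ \dots,\ c_\ell,\ b_\ell,\qquad \sum b_i=\sum c_i=1.
\]
All coefficients are nonzero, except possibly $b_0=b_\ell$. A time-step costs
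$s=\ell$ gradient evaluations, or $s=\ell-1$ if $b_0=0$, and is to be compared with
$s$ leapfrog steps of length $\epsilon/s$. We speak of a \emph{leapfrog
composition} if
\begin{equation}\label{eq:composition}
b_i=(c_i+c_{i+1})/2,\qquad i=0,\dots,\ell,\qquad(c_0=c_{\ell+1}=0),
\end{equation}
that is, if a time-step consists of leapfrog steps of lengths $c_i\epsilon$.

By the Baker--Campbell--Hausdorff formula \citep{acta,kennedy}, the modified
Hamiltonian is $H+\epsilon^2(\alpha A+\beta G)+{\cal O}(\epsilon^4)$, where
$A=p^TU''p$, $G=|g|^2$ and, with $\bar c_i=\sum_{j\le i}c_j$ and
$\bar b_i=\sum_{j<i}b_j$,
\begin{equation}\label{eq:alphabeta}
\alpha=\frac1{12}-\frac12\sum b_i\bar c_i(1-\bar c_i),\qquad
\beta=\frac1{12}-\frac12\sum c_i\bar b_i(1-\bar b_i).
\end{equation}
Set $\lambda=24s^2(\alpha+\beta)$, $\gamma=24s^2(\alpha+2\beta)$ and $F=2A-G$. Since
$D^2U=A-G$,
\begin{equation}\label{eq:Ftilde}
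\widetilde F:=24s^2(\alpha A+\beta G)=\lambda F-\gamma D^2U
=\Big(\lambda-\frac\gamma2\Big)F+\frac\gamma2G.
\end{equation}
The main examples are as follows.
\begin{itemize}
\item Leapfrog has $\lambda=1$, $\gamma=0$. A leapfrog composition has
$\lambda=s^2\sum c_i^3$, $\gamma=0$.
\item Position Verlet, $(0,\frac12,1,\frac12,0)$, has $\lambda=1$, $\gamma=3$.
\item The methods of \citet{calvo} are $(\frac12-b,c,b,1-2c,b,c,\frac12-b)$ with
$c=b/(6b-1)$ and $b,c\notin\{0,\frac12\}$. They have
$\gamma=216\,bc\,(3b-1)(4b-1)/(6b-1)$, which vanishes only for leapfrog, $b=1/3$.
BlCaSa ($b=0.38111989\dots$) has $\lambda\approx1.13186$, $\gamma\approx1.42484$.
\end{itemize}

At each fixed $(\theta,p)$, as $\epsilon\downarrow0$ with $L\epsilon\to t$,
\[
\Delta H=-\frac{(\epsilon/s)^2}{24}\big(\widetilde F\circ\varphi_t-\widetilde F\big)
+o(\epsilon^2).
\]
Under the integrability conditions of \citet{beskos}, $\E(\Delta H)$ is
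asymptotically half the second moment of the leading term. For legs whose duration
is uniform on $[0,\tau]$ we therefore \emph{define} the relative error by
\[
R_\tau(\pi)=\frac{e_\tau(\widetilde F)}{e_\tau(F)}\quad(0<\tau\le\infty),\qquad
R_0(\pi)=\frac{\|D\widetilde F\|^2}{\|DF\|^2}.
\]
The denominators are positive by \eqref{eq:gram} below. To match the leading error
of leapfrog, the integrator needs $R_\tau^{1/4}$ times as many gradient
evaluations. If $\gamma=0$, then $R_\tau=\lambda^2$ for every target, so the case
of interest is $\gamma\neq0$.

\section{Energy error vs.\ the energy error of leapfrog}\label{sec:error}

\subsection{A formula for the relative error}

For a vector field $v(\theta)$ write $\nabla^*v=g\cdot v-\operatorname{div}v$, so
that $\E(f\,\nabla^*v)=\E(\nabla f\cdot v)$. Put
\[
X=\nabla^*g=G-\tr U'',\qquad W=\frac G2-\tr U'',\qquad
\Lambda=\E|U''|^2,\qquad k=\frac{\E(g^TU''g)}{\Lambda}.
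\]
The number $k$ measures how stiff the potential is in the direction of the force.
It equals $1$ for all Gaussians.

\begin{lemma}\label{le:identities}
If $v(\theta)$ is smooth and $v$, $\nabla v$ are polynomially bounded, then
\begin{gather}
\E(W\,\nabla^*v)=\E(\nabla W\cdot v)=\E(U'':\nabla v)
=\tfrac16\langle F,D(p\cdot v)\rangle,\label{eq:key}\\
\|D(p\cdot v)\|^2=2\,\E|\operatorname{sym}\nabla v|^2+\|\nabla^*v\|^2.
\label{eq:norm}
\end{gather}
In particular,
\begin{equation}\label{eq:gram}
\E(WX)=\Lambda,\quad\|X\|^2=(k+1)\Lambda,\quad
\langle F,D^2U\rangle=6\Lambda,\quad\|D^2U\|^2=(k+3)\Lambda.
\end{equation}
\end{lemma}
\emph{Proof.} We have $\partial_iW=\nabla^*(\nabla\partial_iU)$. Multiplying by
$v_i$, integrating by parts and summing gives the second equality in
\eqref{eq:key}. With $Q(M)=p^TMp-\tr M$,
\[
F=2Q(U'')-2W,\qquad D(p\cdot v)=Q(\nabla v)-\nabla^*v.
\]
Given $\theta$, $Q(M)$ has mean $0$, and $Q(M)Q(M')$ has mean
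$2\operatorname{sym}M:\operatorname{sym}M'$. This gives \eqref{eq:norm} and
$\langle F,D(p\cdot v)\rangle=4\E(U'':\nabla v)+2\E(W\nabla^*v)$, which completes
\eqref{eq:key}. For \eqref{eq:gram} take $v=g$, and note that
$\|X\|^2=\E(XW)+\E(XG)/2$ and $\E(XG)=\E(g\cdot\nabla G)=2k\Lambda$. $\square$

\begin{theorem}\label{th:formula}
For each target there is $w\in(0,1]$ such that, for all integrators,
\begin{equation}\label{eq:formula}
R_\infty=(1-w)\,\lambda^2+w\Big(\lambda-\frac{k+3}6\,\gamma\Big)^2.
\end{equation}
Furthermore:
\begin{itemize}
\item Always $-1\le k\le2+2\sqrt d$, so that $R_\infty={\cal O}(d)$ uniformly in $\pi$.
\item If the eigenvalues of $U''$ stay in $[\kappa_0,\kappa_1]\subset(0,\infty)$,
then $0\le k\le\kappa_1/\kappa_0$.
\item If $\pi$ is a product of univariate distributions, then $0\le k\le3$ and
$w\ge36/\big((k+3)(12-k)\big)$.
\end{itemize}
\end{theorem}
\emph{Proof.} The function $D^2U$ lies in the range of $D$ and is therefore
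orthogonal to the conserved quantities. Hence
$\widetilde F^\perp=\lambda F^\perp-\gamma D^2U$ and, by \eqref{eq:gram},
\[
\|\widetilde F^\perp\|^2=\lambda^2\|F^\perp\|^2-12\lambda\gamma\Lambda
+\gamma^2(k+3)\Lambda.
\]
This is \eqref{eq:formula} with $w=36\Lambda/\big((k+3)\|F^\perp\|^2\big)$. The
Cauchy--Schwarz inequality applied to $\langle F^\perp,D^2U\rangle=6\Lambda$ shows
that $w\le1$.

By \eqref{eq:gram}, $k\ge-1$. Also
$k\Lambda\le\|X+\tr U''\|\sqrt\Lambda\le(\sqrt{k+1}+\sqrt d)\Lambda$, and
$\sqrt{k+1}\le1+k/2$; this proves the first item. For the second,
$k\Lambda\le\kappa_1\E G=\kappa_1\E\tr U''\le\kappa_1\Lambda/\kappa_0$.

For $d=1$, integration by parts gives $\E U'^4=3k\Lambda$. Thus $k\ge0$ and
$k\Lambda\le\sqrt{3k\Lambda}\sqrt\Lambda$, that is, $k\le3$. In addition
$\Var F\le\E F^2=12\Lambda-4k\Lambda+3k\Lambda$. The quantities $\Lambda$,
$k\Lambda$ and $\Var F$ are additive over independent factors, so for any product
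$0\le k\le3$ and $\|F^\perp\|^2\le\Var F\le(12-k)\Lambda$. $\square$

\begin{corollary}\label{co:safe}
BlCaSa has $R_\infty<0.49$ for every product of univariate distributions, and
$R_\infty<1.29$ for every target with $k\le6.5$.
\end{corollary}
\emph{Proof.} For $-1\le k\le6.5$ we have $0<(k+3)\gamma<12\lambda$. Then
\eqref{eq:formula} is decreasing in $w$ and at most $\lambda^2<1.29$. For products
it is at most $\lambda^2+\gamma\big((k+3)\gamma-12\lambda\big)/(12-k)$. This
expression is monotone in $k\in[0,3]$, and its end values are $0.176$ and $0.484$
to three decimals. $\square$
\smallskip

In the second case of the corollary the loss in gradient evaluations is below
$7\%$. A serious loss requires a large value of $k$.

\subsection{Exponential power targets}\label{sec:power}

For an even integer $m$ with $2\le m\le\sqrt d$, let $\pi_{d,m}$ be the log-concave
target with
\[
U=\frac dm\,y,\qquad y=\big(|\theta|^2/d\big)^{m/2}.
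\]
It is a rescaling of $\exp(-|\theta|^m)$. Put $\delta=1/m$. Since $U$ has the Gamma
distribution with shape $d/m$, we have $\E y=1$, $\Var y=m/d$ and
$\|(y-1)^2\|={\cal O}(m/d)$. Also $\E y^t\to1$ as $d\uparrow\infty$, uniformly for
bounded $t\ge0$.

Let $n=\theta/|\theta|$, $q=p\cdot n$ and $P=|p|^2-q^2$. The variables $y$, $q$, $P$
are independent, $q\sim{\cal N}(0,1)$ and $P\sim\chi^2_{d-1}$. The angular momentum
$J=|\theta|\sqrt P$ is conserved, and
\begin{equation}\label{eq:power}
\begin{gathered}
U''=y^{1-2\delta}\big(I_d+(m-2)nn^T\big),\qquad G=d\,y^{2-2\delta},\\
A=y^{1-2\delta}\big(P+(m-1)q^2\big),\qquad J^2=d\,y^{2\delta}P.
\end{gathered}
\end{equation}

\begin{lemma}\label{le:power}
For $\pi_{d,m}$, $\|D^2U\|^2\ge(m-1)d$ and
$\big\|F^\perp-\frac6{m+2}D^2U\big\|\le Cm$, with $C$ an absolute constant.
\end{lemma}
\emph{Proof.} By \eqref{eq:gram} and Jensen's inequality,
$\|D^2U\|^2\ge k\Lambda=(m-1)d\,\E y^{3-4\delta}\ge(m-1)d$.

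Write $\equiv$ for equality up to a constant plus a function of norm
${\cal O}(m)$. For $t\in[0,2]$ and $y>0$ we have $|y^t-1-t(y-1)|\le C(y-1)^2$. With
$\zeta=d(y-1)$, \eqref{eq:power} then gives
\[
A\equiv P+(1-2\delta)\zeta,\qquad G\equiv(2-2\delta)\zeta,\qquad
J^2/d\equiv P+2\delta\zeta.
\]
So $F\equiv2P-2\delta\zeta$ and $D^2U\equiv P-\zeta$, whence
$F\equiv\frac6{m+2}D^2U+\big(2-\frac6{m+2}\big)J^2/d$. Now project orthogonally to
the conserved quantities. $\square$
\smallskip

It follows that, for fixed $m$,
\[
\lim_{d\uparrow\infty}R_\infty(\pi_{d,m})=\Big(\lambda-\frac{m+2}6\,\gamma\Big)^2.
\]
For BlCaSa and $m=2,4,6,8,10$ the limits are approximately $0.033$, $0.086$,
$0.59$, $1.54$, $2.95$. Thus leapfrog already has the smaller error for
$\exp(-|\theta|^8)$ in high dimension.

\subsection{Log-concave targets}

Let $C_\pi$ be the Poincar\'e constant, the least $C$ such that
$\Var f\le C\,\E|\nabla f|^2$ for all smooth $f(\theta)$. The next bound is uniform
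for $\tau\ge\sqrt{C_\pi}$, the natural time scale for crossing the target.

\begin{theorem}\label{th:logconcave}
There is an absolute constant $C$ such that, for all integrators, all log-concave
targets on $\R^d$ and $0<\tau\le\infty$,
\[
R_\tau(\pi)\le C\Big(\lambda^2+\gamma^2d^{2/3}\big(1+C_\pi/\tau^2\big)\Big).
\]
If $\gamma\ne0$, the supremum of $R_\infty$ over these targets has exact order
$d^{2/3}$ as $d\uparrow\infty$.
\end{theorem}
\emph{Proof.} For the lower bound take $\pi_{d,m}$ with $m\sim d^{1/3}$.
Lemma~\ref{le:power} gives $\|F^\perp\|/\|D^2U\|={\cal O}(d^{-1/3})$, while
$\sqrt{R_\infty}\ge|\gamma|\,\|D^2U\|/\|F^\perp\|-|\lambda|$.

For the upper bound we test $F$ against $D\Phi$, where $\Phi=p\cdot\nabla\phi$ and
$\phi\in C_c^\infty(\R^d)$. Test functions of this kind are familiar from
hypocoercivity \citep{dolbeault}. Let $f=\nabla^*\nabla\phi$. Bochner's identity
reads
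\begin{equation}\label{eq:bochner}
\|f\|^2=\E|\phi''|^2+\E(\nabla\phi^TU''\nabla\phi).
\end{equation}
As $U''\ge0$, \eqref{eq:norm} yields $\|D\Phi\|^2\le3\|f\|^2$. From
$\|\Phi\|^2=\E|\nabla\phi|^2=\E(\phi f)$ and $\E f=0$ we get
$\|\Phi\|^2\le C_\pi\|f\|^2$.

For real $x$, $1-\sin x/x\ge x^2/(2x^2+6)$: use the Taylor series if $|x|\le2$ and
$|\sin x|\le1$ otherwise. By \eqref{eq:key}, \eqref{eq:etau} and the
Cauchy--Schwarz inequality in the spectral representation,
\begin{align*}
36\,\big(\E(Wf)\big)^2=\langle F,D\Phi\rangle^2
&\le2e_\tau(F)\big(\|D\Phi\|^2+3\|\Phi\|^2/\tau^2\big)\\
&\le6e_\tau(F)\big(1+C_\pi/\tau^2\big)\|f\|^2.
\end{align*}
The functions $\nabla^*\nabla\phi$, $\phi\in C_c^\infty$, are dense among the
centered functions in $L^2(\pi)$ \citep{cordero}. Therefore
\[
e_\tau(F)\ge\frac{6\Var W}{1+C_\pi/\tau^2}.
\]
Since $e_\tau(G)\le2\Var G$, the last expression in \eqref{eq:Ftilde} and
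Lemma~\ref{le:variance} below finish the proof. $\square$
\smallskip

The following inequality is the source of the exponent. It does not require
log-concavity.

\begin{lemma}\label{le:variance}
For every target on $\R^d$, $\Var G\le C\,d^{2/3}\Var W$, with $C$ an absolute
constant.
\end{lemma}
\emph{Proof.} Let $x$, $u$, $\sigma$ be the standard deviations of $X$, $W$, $G$,
and let $\bar G=\E G$. From $G=2(X-W)$, $\E X=0$ and \eqref{eq:gram},
\[
2|x-u|\le\sigma\le2(x+u),\qquad\Lambda\le xu,\qquad
\bar G=\E\tr U''\le\sqrt{d\,xu}.
\]
We may assume $x>100u$. Then $0<\sigma\le3x$ and $\Lambda\le x^2/100$. Put
$\chi=g^TU''g/G$, with $\chi=0$ where $g=0$, so that $|\chi|\le|U''|$ and
$G\chi^2\le|U''g|^2$.

We apply \eqref{eq:key} to $v=\psi(G)g$, where
\[
\psi(t)=\sigma\Big(\frac\pi2+\arctan\frac{t-\bar G}\sigma\Big).
\]
Here $0<\psi<4\sigma$, $G\psi'(G)\le\bar G+\sigma$ and $\E(1/\psi'(G))=2$. Moreover
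\[
U'':\nabla v=\psi\,|U''|^2+2\psi'\,|U''g|^2,\qquad
\nabla^*v=\psi X-2\psi'G\chi.
\]
As $\E\nabla^*v=0$, we may center $W$ in \eqref{eq:key}. With
$I=\E(\psi'G\chi^2)$ we find
\[
2I\le4\sigma ux+2u\sqrt{(\bar G+\sigma)I}\le4\sigma ux+u^2(\bar G+\sigma)+I,
\]
and so $I\le13x^2u+u^2\bar G$.

On the other hand, $G\le|G-\bar G|+\sqrt{G\bar G}$, and \eqref{eq:gram} gives
\[
x^2=\Lambda+\E(G\chi)\le\Lambda+\sigma\sqrt\Lambda+\sqrt{2\bar GI}
\le\frac{x^2}2+\sqrt{2\bar GI}.
\]
Hence $x^4\le8\bar GI\le104\,x^2u\bar G+8u^2\bar G^2$, which forces
$x^2\le105\,u\bar G\le105\,u\sqrt{d\,xu}$. Thus
$\sigma\le3x\le3\cdot105^{2/3}d^{1/3}u$. $\square$

\subsection{Other targets}

For short legs, such as those used with partial momentum refreshment, we can allow
arbitrary targets and identify the constant.

\begin{theorem}\label{th:short}
If $\gamma\ne0$ then, as $d\uparrow\infty$,
\[
\sup_\pi R_0(\pi)\sim\frac{\gamma^2}{108}\,(2d)^{2/3},
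\]
where the supremum is over all targets on $\R^d$. It is asymptotically attained by
$\pi_{d,m}$ with $m\sim(2d)^{1/3}$.
\end{theorem}
\emph{Proof.} Put $Z=\nabla W$, $Y=\nabla G$ and $N=\|Y\|$. We have
$DF=2U'''(p,p,p)-6p^TU''g$. Its component of first Hermite degree in $p$ is
$-6p\cdot Z$, and therefore\footnote{For $d=1$ this is equivalent to the expression
in the scaling limit of \citet{roberts}.}
\[
\|DF\|^2=24\,\E|U'''|^2+36\,\|Z\|^2.
\]
By \eqref{eq:Ftilde}, $\sqrt{R_0}$ differs from $|\gamma|N/(2\|DF\|)$ by at most
$|\lambda-\gamma/2|$. So we must show that the supremum of $N^2/\|DF\|^2$ is
asymptotic to $(2d)^{2/3}/27$.

Consider any sequence of targets with $d\uparrow\infty$, dilated so that
$\|DF\|=6$. Then $\|Z\|\le1$ and $\E|U'''|^2\le3/2$. We have to prove
$N^2\le(\frac43+o(1))(2d)^{2/3}$, and may assume $N\ge d^{1/3}$. Define
\[
u_1=\|Gg\|,\quad u_2=\|Xg\|,\quad
t_1=\langle Z,Gg\rangle/u_1,\quad t_2=\langle Z,Xg\rangle/u_2.
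\]
We use repeatedly $\E(Xf)=\E(g\cdot\nabla f)$ and $\nabla X=Z+Y/2$.

Taking $f=G^2$ gives $u_1^2=\E G^3=\E\big(G\,U'':(GI_d+4gg^T)\big)$. Since
$|GI_d+4gg^T|=G\sqrt{d+24}$, it follows that $u_1^2\le(d+24)\E(G|U''|^2)$. By
\eqref{eq:key} with $v=Gg$, $\E(G|U''|^2)\le t_1u_1$. Thus
\begin{equation}\label{eq:s1}
u_1\le(d+24)\,t_1,\qquad\E(G|U''|^2)\le d+24.
\end{equation}
Next, $\nabla^*Y=2g\cdot Z-2|U''|^2$, so that
\[
\langle Z+Y/2,Y\rangle=\E(X\nabla^*Y)=2t_2u_2-2\,\E\big(g\cdot\nabla|U''|^2\big).
\]
The last expectation is at most $2\E(|g||U''||U'''|)={\cal O}(\sqrt d)$ in modulus,
by \eqref{eq:s1}. Also $|\langle Z,Y\rangle|\le N$. Consequently
\begin{equation}\label{eq:s2}
N^2=(4+o(1))\,t_2u_2,
\end{equation}
and in particular $N=o(u_2)$. Taking $f=XG$ gives $u_2^2\le u_1(1+N/2)+u_2N$, hence
\begin{equation}\label{eq:s3}
u_2^2\le\big(\tfrac12+o(1)\big)u_1N.
\end{equation}
Finally $\langle Gg,Xg\rangle=\E(XG^2)=2\langle Gg,Y\rangle=o(u_1u_2)$. The fields
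$Gg$ and $Xg$ are thus asymptotically orthogonal, so $t_1^2+t_2^2\le1+o(1)$ and
$t_1t_2^2\le2/(3\sqrt3)+o(1)$. Combining \eqref{eq:s1}--\eqref{eq:s3},
\[
N^3\le(8+o(1))\,d\,t_1t_2^2\le\Big(\frac{16}{3\sqrt3}+o(1)\Big)d,
\]
which is the required bound.

For $\pi_{d,m}$ with $m^3\sim2d$, differentiation of \eqref{eq:power} shows that
$|U'''|\le Cm\,y^{1-3\delta}$, so $\E|U'''|^2=o(d)$. Identity \eqref{eq:bochner}
with $\phi=\partial_iU$, summed over $i$, gives
$\|Z\|^2=\E|U'''|^2+\E\tr(U''^3)\sim d+m^3\sim3d$. Lastly
$N^2=4(m-1)^2d\,\E y^{4-6\delta}\sim4m^2d$. Therefore $N^2/\|DF\|^2\sim m^2/27$.
$\square$

\section{Expected acceptance rate vs.\ step-length}\label{sec:acceptance}

We now run HMC itself on $\pi_{d,m}$, with $m$ even and $m\sim d^{1/3}$. Fix
$\tau>0$ and a basic step-length $\epsilon=\epsilon_d$. Each leg uses $L$ time-steps
of length $\xi\epsilon$. Here $L$ is uniform on $\{1,\dots,L_{\max}\}$ with
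$L_{\max}=\lceil\tau/\epsilon\rceil$, and $\xi$ is independent and uniform on
$[0.95,1.05]$, as in \citet{calvo}. The radial oscillations have frequency about
$\sqrt m$, so we consider only $\epsilon={\cal O}(d^{-1/6})$, the range in which
the product of step-length and frequency stays bounded.

\begin{theorem}\label{th:acceptance}
Each integrator has an index $\nu\in\{2,3,\dots,\infty\}$ with the following
properties. Let $\epsilon_*=d^{-1/6-1/(3\nu)}$ and $d\uparrow\infty$.
\begin{itemize}
\item[(i)] If $\epsilon/\epsilon_*\to0$, then $\E(a)\to1$.
\item[(ii)] If $\epsilon/\epsilon_*\to\infty$ and $\epsilon={\cal O}(d^{-1/6})$,
then $\E(a)\to0$.
\item[(iii)] $\nu=2$ if and only if $\gamma\ne0$, and $\nu=\infty$ if and only if
the integrator is a leapfrog composition.
\end{itemize}
\end{theorem}
\emph{Proof. Reduction to one degree of freedom.} Write $r=|\theta|$ and $U=V(r)$.
Kicks and drifts conserve $J$. They act on $(r,q)$ as the flows of $V(r)$ and of
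$q^2/2+J^2/(2r^2)$. Let $r_J$ be the radius of the circular orbit,
$r_J^3V'(r_J)=J^2$, and set $S=J^2/r_J^2$ and $\Omega=\sqrt S/r_J$. Introduce
$z=(x,\eta)$ by $r=r_J(1+\delta x)$ and $q=\sqrt{\delta S}\,\eta$. Up to a constant
of the motion, $H=\delta S\,K_\delta(z)$ with
\[
K_\delta=\Big[\frac{\eta^2}2+\frac{(1+\delta x)^{-2}-1}{2\delta}\Big]
+\Big[(1+\delta x)^{1/\delta}-1\Big].
\]
A time-step becomes the map $\psi_{h,\delta}$ obtained by applying the same
splitting to the two brackets, with step-length $h=\xi\epsilon\Omega\sqrt m$.

The brackets are analytic at $\delta=0$, where they equal $\eta^2/2-x$ and
$e^x-1$. Hence $\psi_{h,\delta}(z)$ is jointly analytic for $(z,h)$ in any bounded
set and $\delta$ small. Define $\nu$ by letting $\nu+1$ be the order of the zero of
the entire function $h\mapsto\psi_{h,0}(0)$ at $h=0$.

Write $\psi_{h,\delta}(z)=z+hf(z,h,\delta)$. Then $f(\cdot,0,\delta)$ is the
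Hamiltonian vector field of $K_\delta$. The origin is an equilibrium of that field
and the integrator has order at least two, so $f(0,h,\delta)$ is divisible by
$h^2$. Thus $\nu\ge2$ and
\begin{equation}\label{eq:defect}
f(0,h,\delta)=h^\nu v+{\cal O}(h^{\nu+1}+\delta h^2),\qquad v\neq0,
\end{equation}
where for $\nu=\infty$ only the term $\delta h^2$ is present.

At stationarity $(1+\delta x)^{m+2}=dy/P$ and $S=P(1+\delta x)^2$. Since
$\sqrt{m/d}\sim\delta$, the initial point $z_0$ is ${\cal O}(\delta)$ in
probability, and $S/d-1$ and $\Omega-1$ are ${\cal O}(d^{-1/2})$ in probability.
We work on the event where $|z_0|\le M_0\delta$ and
$|S/d-1|+|\Omega-1|\le d^{-1/4}$. Its probability is arbitrarily close to $1$ for
$M_0$ and $d$ large, and the estimates below are uniform on it. With
$z_j=\psi_{h,\delta}^j(z_0)$,
\begin{equation}\label{eq:reduced}
\Delta H=(1+o(1))\,\delta^{-2}\big(K_\delta(z_L)-K_\delta(z_0)\big).
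\end{equation}
The function $K_\delta$ is convex, has its minimum at $0$, and equals
$|z|^2/2+{\cal O}(\delta^3)$ for $|z|={\cal O}(\delta)$. Note also that
$L_{\max}h$ has exact order $\delta^{-1/2}$, and that $\epsilon/\epsilon_*$ has the
same order as $h/\delta^{1/\nu}$.

\smallskip\emph{Item (i).} Here $h\to0$ and, by \eqref{eq:defect},
$f(0,h,\delta)=o(\delta)$. The implicit function theorem gives a fixed point
$z_*=o(\delta)$ of $\psi_{h,\delta}$. The Jacobian $T$ at $z_*$ has determinant $1$
and
\[
T=I_2+h\begin{pmatrix}0&1\\-1&0\end{pmatrix}+o(h).
\]
So $|\zeta|_T^2=h^{-1}\det[T\zeta,\zeta]$ defines a $T$-invariant norm with
$|\zeta|_T=(1+o(1))|\zeta|$. Since
$\psi_{h,\delta}(z_*+\zeta)=z_*+T\zeta+{\cal O}(h|\zeta|^2)$, a time-step changes
$|z_j-z_*|_T$ by ${\cal O}(h\delta^2)$ as long as $|z_j|\le2M_0\delta$. Over
$L_{\max}$ time-steps the total change is ${\cal O}(\delta^{3/2})$. By induction
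the orbit stays in that ball, and $|z_L|=|z_0|+o(\delta)$ for all
$L\le L_{\max}$. Then \eqref{eq:reduced} gives $\Delta H\to0$.

\smallskip\emph{Item (ii).} The hypotheses imply $\nu<\infty$. Fix $M>M_0$ and let
${\cal B}$ be the ball $|z|\le M\delta$. If $z_L\notin{\cal B}$, convexity and
\eqref{eq:reduced} give $\Delta H\ge(M^2-M_0^2)/2-o(1)$. It is enough to show that,
for almost every $\xi$, the fraction of indices $L\le L_{\max}$ with
$z_L\in{\cal B}$ tends to $0$. The claim then follows by letting $M\uparrow\infty$
and afterwards $M_0\uparrow\infty$. Passing to subsequences, assume
$\epsilon\sqrt m\to h_\infty\in[0,\infty)$.

Suppose $h_\infty=0$. By \eqref{eq:defect}, $\rho=|f(0,h,\delta)|$ satisfies
$\rho\to0$ and $\rho/\delta\to\infty$. Let $C_1$ be a Lipschitz constant for $f$ in
$z$ near the origin, and put $t_0=1/(4C_1)$. If $z_i\in{\cal B}$ and $jh\le t_0$,
Gronwall's inequality gives $|z_{i+j}|\le2(M\delta+jh\rho)$. Summing the increments,
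\[
|z_{i+j}-z_i-jhf(0,h,\delta)|\le\tfrac12(M\delta+jh\rho).
\]
Therefore $z_{i+j}\notin{\cal B}$ whenever $5M\delta/\rho<jh\le t_0$. Among any
$\lfloor t_0/h\rfloor$ consecutive iterates, at most $1+5M\delta/(\rho h)$ lie in
${\cal B}$. As $L_{\max}h\to\infty$, the fraction in question is
${\cal O}(h+\delta/\rho)\to0$.

Suppose $h_\infty>0$. For each $j\ge1$ the entire function
$\psi_{h,0}^j(0)=jh^{\nu+1}v+{\cal O}(h^{\nu+2})$ is not identically zero. So, for
all but countably many $\xi$, the origin is not a periodic point of
$\psi_{\xi h_\infty,0}$. For such $\xi$ and any $j_0$, continuity shows that
successive visits to ${\cal B}$ are more than $j_0$ time-steps apart when $d$ is
large. Again the fraction tends to $0$.

\smallskip\emph{Item (iii).} Take $\delta=0$ and start at the origin. A kick is
$\eta\leftarrow\eta-b_ihe^x$, and a drift is
$(x,\eta)\leftarrow(x+c_ih\eta+c_i^2h^2/2,\ \eta+c_ih)$. Let $x_i(h)$ be the
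position after the $i$-th drift. With $x_0=u_0=0$,
\begin{equation}\label{eq:recurrence}
u_{i+1}=u_i+h^2\Big(\frac{c_i+c_{i+1}}2-b_ie^{x_i}\Big),\qquad
x_{i+1}=x_i+c_{i+1}u_{i+1},
\end{equation}
and $\psi_{h,0}(0)=(x_\ell,u_{\ell+1}/h)$. Here
$x_i=h^2\big(\bar c_i^2/2-\sum_{j<i}b_j(\bar c_i-\bar c_j)\big)+{\cal O}(h^4)$.
Since $\sum b_i\bar c_i=1/2$ by palindromy, $x_\ell={\cal O}(h^4)$. By
\eqref{eq:alphabeta},
\[
u_{\ell+1}=-h^2\sum b_ix_i+{\cal O}(h^6)=-(\alpha+2\beta)h^4+{\cal O}(h^6).
\]
So $\nu=2$ exactly when $\gamma\neq0$.

If \eqref{eq:composition} holds, all the $x_i$ and $u_i$ vanish and $\nu=\infty$.
Otherwise let $j$ be the first index at which it fails. We have $j<\ell$, because
both sides of \eqref{eq:composition} add up to $1$. Then $x_j=0$ and $x_{j+1}$ is a
nonzero multiple of $h^2$. For $j<i<\ell$, \eqref{eq:recurrence} expresses
$x_{i+1}$ as $-c_{i+1}b_ih^2e^{x_i}$ plus a linear combination of $h^2$, $x_i$ and
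$x_{i-1}$, and $c_{i+1}b_i\ne0$.

We now use the Nevanlinna characteristic ${\cal T}(t,\cdot)$. Every nonconstant
entire function $\phi$ satisfies $\log t={\cal O}({\cal T}(t,\phi))$ and
${\cal T}(t,e^\phi)/{\cal T}(t,\phi)\to\infty$ as $t\uparrow\infty$
\citep{clunie}. If $x_i$ is nonconstant and
${\cal T}(t,x_{i-1})={\cal O}({\cal T}(t,x_i))$, the expression for $x_{i+1}$ gives
\[
{\cal T}(t,e^{x_i})\le{\cal T}(t,x_{i+1})+{\cal O}({\cal T}(t,x_i)).
\]
Hence ${\cal T}(t,x_{i+1})/{\cal T}(t,x_i)\to\infty$. By induction $x_\ell$ is
nonconstant, and $\nu<\infty$. $\square$
\smallskip

On this target leapfrog therefore attains any prescribed acceptance rate below $1$
with ${\cal O}(d^{1/6})$ gradient evaluations per leg. Every other method in the
family of \citet{calvo} needs order $d^{1/3}$. So does position Verlet, although on
Gaussian targets it has the same mean energy error as leapfrog. The cost ratio
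$d^{1/6}$ is the fourth root of the error ratio in Theorem~\ref{th:logconcave}.

The mechanism is simple. In high dimension the momentum is almost tangent to the
thin shell that carries the target, and a large inward force balances the
centrifugal effect. The drifts of a leapfrog composition are, to leading order,
chords of the shell, so the force is always evaluated on it. Other methods evaluate
the force off the shell, where the stiffness makes it wrong, and the numerical
equilibrium is displaced. The displacement of steady states by splitting is well
known in reaction--transport problems \citep{speth}. In HMC it is harmful once it
exceeds the thickness of the shell.

\begin{corollary}\label{co:admissible}
An integrator with all $c_i>0$ is of one of two types. Either it is a leapfrog
composition, and then $R_\tau\ge1$ for every target and every $\tau$, with equality
only for equal steps. Or, in the setting of Theorem~\ref{th:acceptance}, it needs
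more gradient evaluations than leapfrog by a factor that grows as a positive power
of $d$.
\end{corollary}
\emph{Proof.} In the first case $\gamma=0$ and $R_\tau=(s^2\sum c_i^3)^2$, to which
Jensen's inequality applies. In the second, $\nu<\infty$ and the factor has order
at least $d^{1/(3\nu)}$. $\square$

\section{Conclusions}

For the leading energy error over long legs, replacing leapfrog by BlCaSa is
provably beneficial on all product targets, and nearly harmless whenever $k$ is
moderate. The number $k$ is a ratio of two averages under the target and can be
estimated from a pilot run.

The replacement is not safe in general. On log-concave targets the leading error
may be larger than that of leapfrog by a factor of order $d^{2/3}$, and no more.
On an explicit target the cost of an acceptable proposal rises from order $d^{1/6}$
to order $d^{1/3}$. No choice of positive drift coefficients improves on leapfrog
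for some targets without losing a power of the dimension on others.

\end{document}
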